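\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage{breakcites}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\newcommand{\HitT}{\mathrm{HitT}}
\newcommand{\Zpp}{\mathbb{Z}_{>0}}

\title{\textbf{A Short Proof of the Hitting Time Hoeffding Inequality for Finite State Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Moulos's Hoeffding inequality
for irreducible Markov chains on a finite state space. The proof removes one
summand at a time from the Laplace transform, and bounds the change by computing
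one derivative. It needs neither a martingale nor Hoeffding's lemma. It also
gives a stronger result: if $H$ is the maximum hitting time, the factor $H^2$ in
the variance proxy becomes $2H-1$, which has the optimal order. The improvement
carries over to regret minimization for Markovian bandits.
\end{abstract}

\section{Introduction}

Consider a Markov chain $\{X_k\}_{k \in \Zpp}$ whose transition probability
matrix $P$ is irreducible on a finite set $S$, and a function $f : S \to [a,b]$.
We write $\Pr_q$ and $\E_q$ when $X_1$ has distribution $q$, and $\Pr_x$ and
$\E_x$ when $X_1 = x$. The averages of $f$ along the chain converge to the
stationary mean, and one would like to know how much they fluctuate after a fixed
number of steps. For independent samples the answer of~\cite{Hoeffding63} is a
Gaussian tail with variance proxy $\frac14 n (b-a)^2$. Theorem~1
of~\cite{Moulos20} extends this to Markov chains in the form,
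\begin{equation}\label{eqn:Moulos}
\Pr_q \left( \left| \sum_{k=1}^n \left( f(X_k) - \E_q [f(X_k)] \right) \right| \ge t \right)
\le 2 \exp \left\{ - \frac{2 t^2}{n (b-a)^2 H^2} \right\},
\end{equation}
where $H$ is the largest expected time needed to travel from one state to
another. The initial distribution is arbitrary, and the chain may be periodic or
irreversible.

The simplest proof of~\eqref{eqn:Moulos} that we know of in the literature is the
original one. It forms the Doob martingale of the sum, reduces the conditional
range of each increment to a difference of expected sums, bounds that difference
by a hitting time, and applies Hoeffding's lemma conditionally to each increment.
In Theorem~\ref{thm:main} we keep only the pathwise comparison behind the hitting
time step, and apply it directly to the Laplace transform. What remains is the
elementary fact that reweighting a distribution, by weights within a factor $e^u$
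of each other, lowers the probability of a set by at most $u/4$. Besides being
shorter, this argument replaces $H^2$ by $2H - 1 = H^2 - (H-1)^2$.

Other finite-sample bounds for Markov chains use different hypotheses or
parameters. The martingale argument of~\cite{GO02} assumes Doeblin's condition.
The spectral bounds of~\cite{LP04,FJS21} assume reversibility or a spectral gap.
They recently received a short operator proof in~\cite{Kachaiev26}, for chains
with a positive absolute spectral gap, which excludes periodic chains. The
Bernstein inequality of~\cite{HL24} covers every finite irreducible chain, in
terms of a singular value of $I - P$ and with a prefactor that depends on the
initial distribution. Up to absolute constants, linear dependence on $H$ can also
be obtained by inserting the hitting time estimate of~\cite{Moulos20} into the
inequalities for dependent sequences of~\cite{Rio00,Dedecker01}, but the loss in
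the constants means that this does not recover~\eqref{eqn:Moulos} for small $H$.

Our proof borrows from three sources. The pathwise comparison is that
of~\cite{Moulos20}. A recursion that removes the first summand from the moment
generating function, and then controls the dependence of that function on the
starting state, is used in~\cite{HL24}. There the control is in $L^2$ and holds
for small values of the parameter, whereas ours is pointwise and holds for all of
them. Finally, passing to two-valued functions by convexity, and using
$p(1-p) \le 1/4$, are the devices with which~\cite{Hoeffding63} treats a single
random variable.

As an application we revisit the analysis in~\cite{Moulos20} of the UCB rule
of~\cite{ACF02}, and obtain a regret bound that is linear in the maximum hitting
time.

\section{A Hoeffding Inequality Without Martingales}

Let $T_y = \inf \{ n \ge 0 : X_{n+1} = y \}$ count the transitions made before
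the chain first occupies $y$, and define the maximum hitting time,
\[
\HitT(P) = \max_{x, y \in S} \: \E_x [T_y].
\]
We assume that $|S| \ge 2$ and $a < b$, since otherwise the sums below are
deterministic. For irreducible $P$ we then have $1 \le \HitT(P) < \infty$.

\begin{theorem}\label{thm:main}
Suppose that $P$ is irreducible on the finite set $S$, and that
$f : S \to [a,b]$. For every initial distribution $q$, every $n \ge 1$ and every
$t > 0$,
\[
\Pr_q \left( \left| \sum_{k=1}^n \left( f(X_k) - \E_q [f(X_k)] \right) \right| \ge t \right)
\le 2 \exp \left\{ - \frac{t^2}{2 \nu^2} \right\},
\]
where $\nu^2 = \frac14 n (b-a)^2 (2\, \HitT(P) - 1)$, and each of the two tails
is at most half of this bound. In particular~\eqref{eqn:Moulos} holds.
\begin{proof}
Rescale so that $[a,b] = [0,1]$, and write $H = \HitT(P)$ and
$F_n = f(X_1) + \ldots + f(X_n)$. It is enough to show that for $\theta > 0$,
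\begin{equation}\label{eqn:Laplace}
\E_q \left[ e^{-\theta (F_n - \E_q [F_n])} \right] \le e^{n (2H-1) \theta^2 / 8}.
\end{equation}
Indeed, Markov's inequality with $\theta = t / \nu^2$ then bounds the lower tail,
and replacing $f$ by $1 - f$ bounds the upper tail. The left side
of~\eqref{eqn:Laplace} is an average of exponentials of linear forms in the
vector $f \in [0,1]^S$, so it is convex in $f$ and is largest at a vertex of the
cube. We may thus take $f$ to be the indicator of a set $A \subseteq S$. We use
induction on $n$, for all $q$ at once, the case $n = 0$ being trivial.

Let $v(x) = \E_x [e^{-\theta F_n}]$. Since $0 \le f \le 1$, we have
$F_n \le F_{T_y + n} \le T_y + \sum_{k=1}^n f(X_{T_y + k})$. By the strong Markov
property the last sum is independent of $T_y$, and is distributed as $F_n$ under
$\Pr_y$. With Jensen's inequality this gives,
\begin{equation}\label{eqn:ratio}
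v(x) \ge \E_x \left[ e^{-\theta T_y} \right] v(y) \ge e^{-\theta H} v(y),
~\text{for all}~ x, y \in S.
\end{equation}

Now we remove the first summand gradually. For $0 \le s \le \theta$ let
$\psi(s) = \log \E_q [e^{s f(X_1) - \theta F_n}]$, and put $\mu = q(A)$. Then,
\begin{equation}\label{eqn:derivative}
\psi'(s)
= \frac{\sum_{x \in A} q(x) v(x)}
       {\sum_{x \in A} q(x) v(x) + e^{-s} \sum_{x \notin A} q(x) v(x)}
\ge \frac{\mu}{\mu + (1-\mu) e^{\theta H - s}}
\ge \mu - \frac{\theta H - s}{4}.
\end{equation}
The first inequality uses $v \ge \min v$ on $A$, and $v \le e^{\theta H} \min v$
off $A$, which is~\eqref{eqn:ratio}. The second holds because
$\theta H - s \ge 0$, and $g(u) = \mu / (\mu + (1-\mu) e^u)$ satisfies
$g(0) = \mu$ and $g' = -g(1-g) \ge -1/4$. The chain $X_2, X_3, \ldots$ has
initial distribution $qP$, so integrating~\eqref{eqn:derivative} over
$[0, \theta]$ yields,
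\[
\log \E_q \left[ e^{-\theta F_n} \right]
\le \log \E_{qP} \left[ e^{-\theta F_{n-1}} \right] - \theta \mu + \frac{(2H-1) \theta^2}{8}.
\]
Adding $\theta \E_q [F_n] = \theta \mu + \theta \E_{qP} [F_{n-1}]$ to both sides
completes the induction.
\end{proof}
\end{theorem}

\begin{example}
Let the chain on $S = \{0,1\}$ change state with probability $p \in (0,1)$ at each
step, so that $H = \HitT(P) = 1/p$. Take $f(x) = x$ and $q$ uniform. The
covariance at lag $k$ is $(1-2p)^k / 4$, and hence the limiting variance is,
\[
\frac14 \left( 1 + 2 \sum_{k=1}^\infty (1-2p)^k \right) = \frac{H-1}{4}.
\]
By the central limit theorem, the factor $2H-1$ in Theorem~\ref{thm:main} cannot
be lowered below $H-1$. On the other hand, the $k$-th increment of the Doob
martingale has conditional range $\sum_{j=0}^{n-k} (1-2p)^j$, which tends to
$H/2$ as $n - k \to \infty$. So Azuma's inequality gives a variance proxy of
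order $n H^2$ here, even when these ranges are computed exactly.
\end{example}

\begin{example}
Simple random walk on a cycle of length $m$ has
$\HitT(P) = \lfloor m^2/4 \rfloor$. For either parity of $m$,
Theorem~\ref{thm:main} gives,
\[
\Pr_q \left( \left| \sum_{k=1}^n \left( f(X_k) - \E_q [f(X_k)] \right) \right| \ge t \right)
\le 2 \exp \left\{ - \frac{4 t^2}{n (b-a)^2 m^2} \right\},
\]
while the denominator in~\eqref{eqn:Moulos} grows like $m^4$.
\end{example}

\begin{remark}
A reader who wants only~\eqref{eqn:Moulos}, and is willing to quote Hoeffding's
lemma, can skip both the reduction to indicators and~\eqref{eqn:derivative}. The
lemma states that $\log \E [e^W] \le \E [W] + \ell^2 / 8$ whenever $W$ takes
values in an interval of length $\ell$. Since~\eqref{eqn:ratio} holds for every
$f : S \to [0,1]$, it applies to $W = \log v(X_1)$ with $\ell = \theta H$.
Following it by Jensen's inequality for
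$\psi(\theta) = \log \E_q [e^{W + \theta f(X_1)}]$, the induction step becomes,
\[
\psi(0) \le \E_q [W] + \frac{\theta^2 H^2}{8}
\le \psi(\theta) - \theta \E_q [f(X_1)] + \frac{\theta^2 H^2}{8}.
\]
\end{remark}

Functions of transitions are covered as in~\cite{Moulos20}. The pairs
$(X_k, X_{k+1})$ form an irreducible chain on $\{ (x,y) : P(x,y) > 0 \}$, and
Theorem~\ref{thm:main} applies with the maximum hitting time of that chain. For
the next section we record the stationary case.

\begin{corollary}\label{cor:stationary}
Let $\pi$ be the stationary distribution of $P$. For $\epsilon > 0$ and either
choice of sign,
\[
\Pr_\pi \left( \pm \left( \frac1n \sum_{k=1}^n f(X_k) - \E_\pi [f(X_1)] \right) \ge \epsilon \right)
\le \exp \left\{ - \frac{2 n \epsilon^2}{(b-a)^2 (2\, \HitT(P) - 1)} \right\}.
\]
\end{corollary}

\section{Markovian Multi-Armed Bandits}

\subsection{Setup}

Each of $K \ge 2$ arms carries a stationary Markov chain on $S$, which advances
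only when that arm is played. Arm $i$ has an irreducible transition probability
matrix $P_i$, and pays $f(x)$ when it is played in state $x$, where
$f : S \to [c,d]$. Let $\mu_i$ be its stationary mean reward, $\bar{Y}_{i,n}$ the
average of its first $n$ rewards, and $N_i(t)$ the number of times it is played
in the first $t$ rounds. Fix an arm $i^*$ of largest mean, and put
$\Delta_i = \mu_{i^*} - \mu_i$ and $H = \max_i \HitT(P_i)$. The expected regret
after $T \ge K$ rounds is $R(T) = \sum_i \Delta_i \E [N_i(T)]$.

\subsection{Regret Minimization}

Let $r(t,n) = \sqrt{2 \beta (\log t) / n}$. The $\beta$-UCB rule plays every arm
once, and afterwards plays in round $t+1$ an arm that maximizes the index
$\bar{Y}_{i, N_i(t)} + r(t, N_i(t))$. The bound below is proved
in~\cite{Moulos20} with $H^2$ in place of $2H-1$. We repeat the argument, which
goes back to~\cite{ACF02}, with Corollary~\ref{cor:stationary} as its input.

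\begin{theorem}
If $\gamma = \frac{4 \beta}{(d-c)^2 (2H-1)} > 2$, then the $\beta$-UCB rule
satisfies,
\[
R(T) \le \sum_{i : \Delta_i > 0}
\left( \frac{8 \beta \log T}{\Delta_i} + \frac{\gamma}{\gamma - 2} \Delta_i \right).
\]
\begin{proof}
Fix $i$ with $\Delta_i > 0$, and let $L = 8 \beta (\log T) / \Delta_i^2$. For
$K \le t < T$, Corollary~\ref{cor:stationary} bounds by $t^{-\gamma}$ the
probability of each of the $2t$ events,
\[
\left\{ \bar{Y}_{i,n} \ge \mu_i + r(t,n) \right\}, \quad
\left\{ \bar{Y}_{i^*,n} \le \mu_{i^*} - r(t,n) \right\}, \quad n = 1, \ldots, t.
\]
Suppose that none of them occurs and that $N_i(t) \ge L$. Then the index of $i$
is below $\mu_i + 2 r(t, N_i(t)) \le \mu_{i^*}$, while the index of $i^*$ is above
$\mu_{i^*}$, so $i$ is not played in round $t+1$. At most $L+1$ plays of $i$ are
made while its count is below $L$. Therefore,
\[
\E [N_i(T)] \le L + 1 + 2 \sum_{t=2}^\infty t^{1-\gamma} \le L + \frac{\gamma}{\gamma-2},
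\]
and it remains to multiply by $\Delta_i$ and sum over $i$.
\end{proof}
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Auer et~al., 2002]{ACF02}
Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002).
Finite-time analysis of the multiarmed bandit problem.
{\em Mach. Learn.}, 47(2-3):235--256.

\bibitem[Dedecker, 2001]{Dedecker01}
Dedecker, J. (2001).
Exponential inequalities and functional central limit theorems for random fields.
{\em ESAIM Probab. Statist.}, 5:77--104.

\bibitem[Fan et~al., 2021]{FJS21}
Fan, J., Jiang, B., and Sun, Q. (2021).
Hoeffding's inequality for general Markov chains and its applications to
statistical learning.
{\em J. Mach. Learn. Res.}, 22(139):1--35.

\bibitem[Glynn and Ormoneit, 2002]{GO02}
Glynn, P.~W. and Ormoneit, D. (2002).
Hoeffding's inequality for uniformly ergodic Markov chains.
{\em Statist. Probab. Lett.}, 56(2):143--146.

\bibitem[Hoeffding, 1963]{Hoeffding63}
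Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30.

\bibitem[Huang and Li, 2024]{HL24}
Huang, D. and Li, X. (2024).
Bernstein-type inequalities for Markov chains and Markov processes: a simple and
robust proof.
arXiv:2408.04930.

\bibitem[Kachaiev, 2026]{Kachaiev26}
Kachaiev, O. (2026).
A short operator proof of Hoeffding inequalities for Markov chains.
arXiv:2609.23098.

\bibitem[Le\'on and Perron, 2004]{LP04}
Le\'on, C.~A. and Perron, F. (2004).
Optimal Hoeffding bounds for discrete reversible Markov chains.
{\em Ann. Appl. Probab.}, 14(2):958--970.

\bibitem[Moulos, 2020]{Moulos20}
Moulos, V. (2020).
A Hoeffding inequality for finite state Markov chains and its applications to
Markovian bandits.
arXiv:2001.01199.

\bibitem[Rio, 2000]{Rio00}
Rio, E. (2000).
{\em Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}.
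Springer, Berlin.

\end{thebibliography}

\end{document}
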